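\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=cyan,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Rv}{\mathsf{R}}
\newcommand{\ch}{\mathfrak{h}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\gmax}{\gamma_{\max}}

\begin{document}
\begin{center}
{\bf\Large Regime-Switching Friction Is Nearly Optimal for Every Target}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

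\begin{abstract}
Wang, Wang and Zhu proposed letting the friction of kinetic Langevin dynamics follow a Markov chain. We determine how much this can gain. We construct a chain on $N$ dyadic friction values that uses no information about the target. For every smooth target, convex or not and in any dimension, its $L^2$ relaxation time is at most $O(N)$ times that of the best friction in the same range. The competing friction may be tuned to the target, and it may vary in time, in space or by switching, provided it varies no faster than it damps. For the exponential rate, the factor $N$ is unavoidable. Switching can also beat tuning. On a spike-and-slab distribution with spike width $\sigma$, every constant friction needs time $\sigma^{-1/2}$, up to a logarithm, whereas switching needs time $O(\log^{5/2}(1/\sigma))$. Up to logarithms, no larger gain is possible with this range of frictions. We also obtain dimension-free accelerated rates for two classes of non-convex targets, and a corresponding iteration complexity.
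\end{abstract}

\section{Introduction}

Bayesian inference and molecular simulation both require samples from a density
\begin{equation}
\pi(x)\propto e^{-f(x)},\qquad x\in\R^d.
\end{equation}
Many algorithms for this task discretize the \emph{kinetic Langevin} stochastic differential equation
\begin{equation}\label{eq:kld}
dV(t)=-\gamma V(t)\,dt-\nabla f(X(t))\,dt+\sqrt{2\gamma}\,dB_t,\qquad dX(t)=V(t)\,dt;
\end{equation}
see e.g.\ \cite{DR20}. Their speed depends strongly on the friction $\gamma$. High friction makes the motion diffusive, while low friction makes the exchange of energy slow. This trade-off goes back to Kramers \cite{Kra40}.

Constant friction has been studied extensively. Suppose $\pi$ has spectral gap $m$ and $\nabla^2f\succeq-KI_d$. Building on \cite{AAMN24}, Cao, Lu and Wang \cite{CLW23} showed that $\gamma\asymp\sqrt{m+K}$ gives relaxation time $O(\sqrt{m+K}/m)$; see also \cite{FLL26}. For convex $f$ this is the optimal order $m^{-1/2}$ \cite{EL24}, and there is an entropic analogue \cite{Lu26}. Eberle and L\"orler \cite{EL26} characterize the relaxation time of a given Markov semigroup by a singular value gap. Other work adapts the friction to the target, as a matrix \cite{CKLP23} or as a function of position \cite{LW26}. Colored-noise thermostats \cite{CBP10} are designed to serve many harmonic frequencies at once.

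Wang, Wang and Zhu \cite{WWZ25} introduced \emph{frictional-regime-switching kinetic Langevin dynamics} (FRS-KLD), in which $\gamma$ is a continuous-time Markov chain (CTMC). They reported improvements in experiments. Their analysis treats strongly convex $f$ and high friction in every regime, and it does not separate switching from a well-chosen constant friction.\footnote{The $O(\eta^2)$ bias stated in \cite{WWZ25} for the discretization with stepsize $\eta$ cannot hold as stated. With one regime that algorithm is the scheme of \cite{DR20}, whose stationary variance for $f(x)=x^2/2$ is $1+\eta/(2\gamma)+O(\eta^2)$. No result of \cite{WWZ25} is used below.} Two questions remain. Can switching beat every constant friction? How should the regimes and the generator be chosen when the target is unknown?

We answer both questions, with constants that do not depend on the dimension.
\begin{itemize}
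\item We give one switching law that is nearly optimal for each individual target (Theorem~\ref{thm:main}). It loses only a factor $N\asymp1+\log(\gmax/\gmin)$ against any slowly varying friction with values in $[\gmin,\gmax]$. No convexity or functional inequality is assumed. The proof shows that a single symmetric Dirichlet form bounds both the speed of the switching process from below and the speed of every competitor from above. The factor $N$ in the exponential rate cannot be removed (Proposition~\ref{prop:log}).
\item We show that switching can be faster than \emph{every} constant friction by a factor $\sqrt{\gmax/\gmin}$, up to logarithms (Theorem~\ref{thm:spike}). No friction schedule gains more (Proposition~\ref{prop:gain}).
\item We replace the global curvature bound $K$ of \cite{CLW23} by a local one (Theorem~\ref{thm:local}). For localized non-convexity this gives relaxation time $m^{-1/2}$ up to logarithms (Corollary~\ref{cor:ball}), and an iteration complexity sublinear in the condition number (Corollary~\ref{cor:alg}). For products of one-dimensional and log-concave factors, switching attains the isoperimetric limit of all kinetic samplers up to logarithms (Theorem~\ref{thm:cheeger}).
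\end{itemize}

Several ingredients have precedents. Sharing time equally among dyadic scales is the idea of universal restarts \cite{LSZ93}, and Qin \cite{Qin26} combines many scales by randomizing the stepsize of the Metropolis-adjusted Langevin algorithm. Resolvent forms are standard in the study of additive functionals \cite{KLO12}. Velocity reversal is used to compare non-reversible samplers in \cite{AL21}. Test functions linear in the velocity, combined with Bochner's formula, come from hypocoercivity \cite{DMS15,CLW23,FLL26}.

Section~\ref{sec:dyn} defines the dynamics and states its near-optimality. Section~\ref{sec:rates} gives explicit rates, and Section~\ref{sec:gain} compares with constant friction. Section~\ref{sec:alg} treats the algorithm, and Section~\ref{sec:concl} lists what remains open. Proofs are collected in Appendix~\ref{sec:proofs}.

\paragraph{Notations.}
\begin{itemize}
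\item We write $Z=(X,V)$, $\mu=\pi\otimes\mathcal N(0,I_d)$ and $H(x,v)=f(x)+|v|^2/2$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, and $|\cdot|$ is the Euclidean or Frobenius norm.
\item For a function $u(x,v)$, $\Pi u$ is its Gaussian mean in $v$ and $|u|_v$ is its Gaussian $L^2$ norm in $v$, both at fixed $x$. We set $\Rv u(x,v)=u(x,-v)$ and $u^\pm=(u\pm\Rv u)/2$. The words even and odd refer to $v$. The Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:gp}
|u^-|_v\le|u-\Pi u|_v\le|\nabla_vu|_v.
\end{equation}
\item Let $\mu_t$ be the law of $Z(t)$, where $Z(0)$ is independent of $B$ and of the regime process. With $\chi^2(\nu|\mu)=\|d\nu/d\mu-1\|^2$, define
\[
r(t)=\sup_{\mu_0}\frac{\chi^2(\mu_t|\mu)}{\chi^2(\mu_0|\mu)},\qquad \trel=\inf\{t:r(t)\le1/2\}.
\]
\item The letters $c,C$ denote positive universal constants. The constants $c_A,C_A$ depend only on $A$.
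\end{itemize}

\section{Dyadic Frictional-Regime-Switching Kinetic Langevin Dynamics}\label{sec:dyn}

Fix $\gmax>0$ and an integer $N\ge1$, and put
\[
\bar\gamma_j=2^{1-j}\gmax,\quad \theta_j=1/\bar\gamma_j\quad(1\le j\le N),\qquad \gmin=\bar\gamma_N,\qquad\Gamma=\sum_{j=1}^N\bar\gamma_j.
\]
At each renewal time $0=\tau_0<\tau_1<\cdots$, independently of the past, choose $j$ with probability $\bar\gamma_j/\Gamma$. Then run \eqref{eq:kld} with friction $\bar\gamma_j$ for an exponential time of mean $\theta_j$. We call this process \emph{dyadic} FRS-KLD (DFRS-KLD). Its friction is a CTMC with transition rates
\begin{equation}\label{eq:Q}
q_{ij}=\bar\gamma_i\bar\gamma_j/\Gamma\qquad(i\ne j),
\end{equation}
and $\E\tau_n=nN/\Gamma$.

\subsection{Assumptions}

The following is in force throughout.

\begin{assumption}[Potential]\label{as:f}
The function $f$ is $C^2$, $e^{-f}$ is a probability density, and $-MI_d\preceq\nabla^2f\preceq MI_d$ for some $M<\infty$.
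\end{assumption}

This implies $f(x)\to\infty$ as $|x|\to\infty$. None of the constants in this section depends on $M$.

\subsection{Invariant Distribution}

Every constant friction preserves $\mu$, so $\mu$ is preserved conditionally on the friction path. The rates \eqref{eq:Q} are symmetric. Hence each regime occupies a fraction $1/N$ of the time in the long run.

\subsection{Convergence Analysis}

Let $Z^\gamma$ be the stationary solution of \eqref{eq:kld} with constant friction $\gamma$, and let $\tau$ be an independent exponential time of mean $1/\gamma$. Define
\begin{equation}\label{eq:Lambda}
\cE_\gamma(u)=\frac\gamma2\,\E\big|u(Z^\gamma(\tau))-u(Z^\gamma(0))\big|^2,\qquad
\cE=\sum_{j=1}^N\cE_{\bar\gamma_j},\qquad
\Lambda=\inf_{u\in L^2(\mu)}\frac{\cE(u)}{\Var_\mu(u)}.
\end{equation}
The sum is taken before the infimum. Thus $\Lambda$ is large as soon as each observable is moved quickly by some regime, even if no single regime moves all observables.

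\begin{proposition}[Upper Bound for DFRS-KLD]\label{prop:upper}
DFRS-KLD satisfies $\trel\le52N/\Lambda$ and
\begin{equation}\label{eq:upper}
\chi^2\big(\mathrm{Law}(Z(\tau_n))\,|\,\mu\big)\le\exp\Big(-\frac{\Lambda\,\E\tau_n}{6N}\Big)\chi^2(\mu_0|\mu),\qquad n\ge0.
\end{equation}
Moreover, $r(t)\le2e^{-\lambda t}$ for all $t\ge0$, where $\lambda=\min\{\gmin/2,\ \Lambda/(24N)\}$.
\end{proposition}

\subsection{Comparison with Tuned Frictions}

A \emph{friction rule} replaces $\gamma$ in \eqref{eq:kld} at time $s$ by $\gamma(s,I(s),X(s))$. Here $I$ is a finite irreducible CTMC, independent of $B$, with rates $q_{ik}$ and exit rates $q_i$, started from its invariant law $\psi$. It may have only one state. The function $\gamma(s,i,x)$ is measurable, uniformly Lipschitz in $x$, and bounded above and away from zero. All these data may depend on $f$.

\begin{assumption}[$A$-Regular Rule]\label{as:reg}
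Let $A\ge1$ and $t>0$. On $0\le s\le t$ there is a smooth function $\theta(s,i,x)\in[\theta_1,\theta_N]$, depending on at most one of $s$ and $x$, such that
\[
A^{-1}\le\theta\gamma\le A,\qquad q_i\theta\le A,\qquad|\nabla_x\theta|+|\partial_s\theta|+|\theta\,\partial_s^2\theta|\le A,\qquad\theta\le At.
\]
\end{assumption}

The first three conditions say that the order of magnitude of the friction changes little during one damping time $1/\gamma$. Fluctuations within a bounded ratio are unrestricted. Examples are FRS-KLD with exit rates at most $A$ times the current friction, schedules $a/(s_0+s)$, and smooth $\gamma(x)$ with $1/\gamma$ Lipschitz. The last condition says that the friction has time to act. For a constant friction with $r(t)\le1/2$ it holds automatically with $A=12$, by Lemma~\ref{lem:slow}.

\begin{proposition}[Lower Bound for Regular Rules]\label{prop:lower}
Under Assumption~\ref{as:reg}, the rule satisfies $\sqrt{r(t)}\ge1-C_A\sqrt{\Lambda t}$.
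\end{proposition}

In particular, $r(t)\le1/2$ forces $\Lambda\ge c_A/t$. Substituting this in Proposition~\ref{prop:upper} gives the main theorem.

\begin{theorem}[Near-Optimality for Every Target]\label{thm:main}
Let $f$ be any potential satisfying Assumption~\ref{as:f}. Suppose that some friction rule satisfies Assumption~\ref{as:reg} and has $r(t)\le1/2$. Then DFRS-KLD has
\[
\trel\le C_ANt,\qquad
\chi^2\big(\mathrm{Law}(Z(\tau_n))\,|\,\mu\big)\le\exp\Big(-\frac{c_A\,\E\tau_n}{Nt}\Big)\chi^2(\mu_0|\mu).
\]
In particular, its relaxation time is at most $CN$ times that of the best constant friction in $[\gmin,\gmax]$.
\end{theorem}

Any friction process chosen without knowledge of the target loses a factor of order $N$ in the exponential rate, already on Gaussians.

\begin{proposition}[The Logarithm Is Necessary]\label{prop:log}
Let $N\ge2$, and let $(\gamma(s))_{s\ge0}$ be any nonnegative, locally bounded random process independent of $(Z(0),B)$. For every $t$ there is $\omega\in[\gmin,\gmax]$ such that, for the target $\mathcal N(0,\omega^{-2})$,
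\[
r(t)\ge\exp\Big(-\frac{4\omega t}{\log(\gmax/\gmin)}\Big).
\]
On the same target, the constant friction $\omega$ gives $r(t)\le2e^{-c\omega t}$.
\end{proposition}

\section{Convergence Rates for Non-Convex Targets}\label{sec:rates}

\subsection{Local Curvature Bounds}

In the next theorem, each region of space pays only for the non-convexity near it.

\begin{theorem}[Local Curvature Bound]\label{thm:local}
Let $\theta:\R^d\to[\theta_1,\theta_N]$ be $1$-Lipschitz, with $\nabla^2f(x)\succeq-\theta(x)^{-2}I_d$ for all $x$. Suppose that $\lambda_\theta\Var_\pi(g)\le\int\theta|\nabla g|^2d\pi$ for all $g\in H^1(\pi)$. Then
\[
\Lambda\ge c\min\{\lambda_\theta,\ 1/\sup\theta\}.
\]
\end{theorem}

The choice $N=1$ and $\theta\equiv(m+K)^{-1/2}$ recovers the rate $m/\sqrt{m+K}$ of \cite{CLW23}. The dynamics does not use $\theta$, so the bound holds for the best choice of $\theta$.

\begin{corollary}[Localized Non-Convexity]\label{cor:ball}
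Let $f=f_0+w$, where $f_0$ is $m$-strongly convex and $\sup w-\inf w\le\Delta$. Suppose $\nabla^2f\succeq0$ outside a union of $k$ balls of radius $R$. Let $\kappa=M/m$ and $\gmin\le\sqrt m\le\sqrt M\le\gmax$. Then
\[
\Lambda\ge\frac{c\,e^{-\Delta}\sqrt m}{1+k(R\sqrt M+\log\kappa)}.
\]
\end{corollary}

This includes potentials that are strongly convex outside a ball in the sense of \cite{Ma19}, where such a decomposition is constructed with $\Delta=O(MR^2)$. Suppose $k$, $\Delta$ and $MR^2$ are bounded, and take $N\asymp\log(e\kappa)$. Then $\trel=O(m^{-1/2}\log^2(e\kappa))$, whereas the bound of \cite{CLW23} is $O(m^{-1/2}\sqrt\kappa)$.

\subsection{Isoperimetric Bounds}

The Cheeger constant of $\pi$ is $\ch(\pi)=\inf\{\pi^+(D)/\pi(D):0<\pi(D)\le1/2\}$, where $\pi^+$ is the Minkowski boundary measure.

\begin{theorem}[Isoperimetric Rate]\label{thm:cheeger}
\textup{(a)} For any target, any dynamics that preserves $\mu$ and satisfies $dX=V\,dt$ has $\trel\ge1/(4\ch(\pi))$.

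\textup{(b)} Suppose that, in some orthonormal coordinates, $\pi$ is a product in which each factor is either log-concave, or one-dimensional with second derivative of the potential at least $-\gmax^2$. Let $\ch\in[\gmin,\gmax]$ be a lower bound for the Cheeger constants of the factors. Then $\Lambda\ge c\,\ch N^{-3/2}$, and DFRS-KLD has
\[
\trel\le CN^{5/2}/\ch.
\]
\end{theorem}

Part (a) is the classical conductance obstruction; compare \cite{CLP99,MPS18}. Each factor has Cheeger constant at least $\ch(\pi)$. So when $\ch(\pi)\in[\gmin,\gmax]$, DFRS-KLD is within a factor $CN^{5/2}$ of every dynamics in part (a), with no regularity condition on the competitor. The one-dimensional factors may have any number of modes.

\section{The Gain over Constant Friction}\label{sec:gain}

\subsection{The Spike-and-Slab Distribution}

Consider the spike-and-slab prior of Bayesian variable selection \cite{GM93},
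\[
\pi_\sigma=\Big(\tfrac12\mathcal N(0,1)+\tfrac12\mathcal N(0,\sigma^2)\Big)^{\otimes d},\qquad\ell=\log(1/\sigma).
\]
It satisfies Assumption~\ref{as:f} with $M=2\ell/\sigma^2$ when $\ell\ge1$. Entering and leaving the spike calls for high friction, while crossing the slab calls for low friction.

\begin{theorem}[Polynomial Separation]\label{thm:spike}
There is a universal $\sigma_0>0$ such that the following holds for all $\sigma\le\sigma_0$ and all $d$. Every constant friction $\gamma>0$ has
\[
\trel\ge c\,\sigma^{-1/2}/\ell .
\]
DFRS-KLD with $\gmin=1/3$ and $\sqrt M\le\gmax<2\sqrt M$ has $r(t)\le2\exp(-ct/\ell^{5/2})$, and therefore $\trel\le C\ell^{5/2}$.
\end{theorem}

Here the spectral gap $m$ is of order one. Measure time in the natural unit $M^{-1/2}$ and ignore logarithms. Then constant friction needs time at least $(M/m)^{3/4}$, and switching needs $(M/m)^{1/2}$.

\subsection{The Largest Possible Gain}

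The gain in Theorem~\ref{thm:spike} is $\sqrt{\gmax/\gmin}$ up to logarithms. The exponent $1/2$ is sharp.

\begin{proposition}[Limit on the Gain]\label{prop:gain}
For any target, consider a friction rule with values in $[a,b]$, regular or not, or a random mixture of such rules. If it has $r(t)\le1/2$, then the constant friction $\sqrt{ab}$ has $\trel\le C\sqrt{b/a}\;t$.
\end{proposition}

\section{Dyadic Frictional-Regime-Switching Kinetic Langevin Monte Carlo Algorithm}\label{sec:alg}

Chen, Chewi, Rakhlin and Zhang correct the kinetic Langevin Monte Carlo (KLMC) step of \cite{DR20} by rejection sampling. We use the following consequence of \cite[Theorem 2.3 and Proposition 3.1]{CCRZ26}, which needs no convexity. A corrected step costs $O(1)$ gradient evaluations in expectation. Let $\delta\in(0,1/2]$ and $\mathcal R(z)=|v|^2+|\nabla f(x)|^2/M+d$. If
\begin{equation}\label{eq:fors}
\gamma\eta\le1,\qquad CM\eta^2\log(1/\delta)\le1,\qquad CM^2\eta^3\,\mathcal R(z)\log(1/\delta)\le\gamma,
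\end{equation}
then a corrected step of length $\eta$ from $z$ is within total variation distance $\delta$ of the exact transition of \eqref{eq:kld}.

Given a horizon $t$ and a stepsize $\eta$, the DFRS-KLMC algorithm has two parts.
\begin{enumerate}
\item \textbf{Regime Update:} Generate the friction path on $[0,t]$ exactly. Cut $[0,t]$ at the renewal times and at the multiples of $\eta$.
\item \textbf{Position and Velocity Update:} On each resulting interval, take one corrected step with the current friction.
\end{enumerate}

\begin{corollary}[Iteration Complexity for DFRS-KLMC]\label{cor:alg}
Let $\gmax\le2\sqrt M$, let $\lambda>0$ be as in Proposition~\ref{prop:upper}, and put $L_0=\log(2+\chi^2(\mu_0|\mu))$. For every $\epsilon\in(0,1)$ there are $t$ and $\eta$ for which the output is within total variation distance $\epsilon$ of $\mu$, and the expected number of gradient evaluations is
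\[
\widetilde O\Big(\frac{L_0}{\lambda}\Big(\frac{M^2(d+L_0)}{\gmin}\Big)^{1/3}\Big).
\]
Here $\widetilde O$ hides powers of $\log(2dL_0\sqrt M/(\lambda\epsilon))$.
\end{corollary}

Take a warm start, $L_0=O(1)$, in the setting of Corollary~\ref{cor:ball}, with $\gmin=\sqrt m$ and with $k,\Delta,MR^2$ bounded. The complexity is then $\widetilde O(\kappa^{2/3}d^{1/3})$.
\begin{enumerate}
\item \textbf{Dependence on $d$ and $\epsilon$:} The rate $\lambda$ is dimension-free, so the factor $d^{1/3}$ comes only from the simulation. The dependence on $1/\epsilon$ is polylogarithmic.
\item \textbf{Dependence on $f$:} The exponent $2/3$ of $\kappa$ is the one proved in \cite{CCRZ26} for convex potentials. It now holds for this non-convex class, without knowledge of where convexity fails.
\end{enumerate}

\section{Conclusion}\label{sec:concl}

Switching the friction gives a polynomial acceleration that no constant friction can reproduce. One explicit generator is within a logarithmic factor of every regular friction rule, target by target.

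Some questions are left open. Theorem~\ref{thm:main} does not cover frictions that move across scales faster than they damp, or whose scale depends jointly on time and position. For these we have only Theorem~\ref{thm:cheeger} and Proposition~\ref{prop:gain}. The separation in Theorem~\ref{thm:spike} concerns continuous time, and we have not proved a matching separation in gradient evaluations.

\appendix
\section{Technical Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Let $T=v\cdot\nabla_x-\nabla f\cdot\nabla_v$ and $S=-\Delta_v+v\cdot\nabla_v$. The operator $T$ is antisymmetric in $L^2(\mu)$ and reverses parity. The operator $S$ preserves parity, and $\langle Su,w\rangle=\langle\nabla_vu,\nabla_vw\rangle$. The semigroup $P_t$ of \eqref{eq:kld} has generator $\cL_\gamma=T-\gamma S$. Since $f$ is locally Lipschitz and bounded below, $C_c^\infty$ is a core for $\cL_\gamma$ in $L^2(\mu)$ \cite{CG10}. Consequently $\langle u,\cL_\gamma u\rangle=-\gamma\|\nabla_vu\|^2$ on the domain of $\cL_\gamma$, and
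\begin{equation}\label{eq:basic}
P_t^*=\Rv P_t\Rv,\qquad\|u\|^2-\|P_tu\|^2=2\gamma\int_0^t\|\nabla_vP_su\|^2ds.
\end{equation}

For $u\in L^2(\mu)$ put $G=\E P_\tau u=\gamma(\gamma-\cL_\gamma)^{-1}u$, with $\tau$ as in \eqref{eq:Lambda}. Then
\begin{equation}\label{eq:res}
TG=\gamma(G-u+SG)
\end{equation}
in the weak sense, and $\langle G,u-G\rangle=\|\nabla_vG\|^2$. Hence
\begin{equation}\label{eq:density}
\cE_\gamma(u)=\gamma\langle u,u-G\rangle=\int e_\gamma\,d\pi,\qquad e_\gamma:=\gamma|u-G|_v^2+\gamma|\nabla_vG|_v^2.
\end{equation}
We will use three consequences:
\begin{equation}\label{eq:three}
\cE_\gamma(u)\le\gamma\|u\|^2,\qquad\|u-\Pi u\|^2\le\frac2\gamma\cE_\gamma(u),\qquad\cE_\gamma(u)=\cE_\gamma(u^+)+\cE_\gamma(u^-).
\end{equation}
The first holds because $\langle u,G\rangle\ge0$. The second follows from \eqref{eq:gp} applied to $G$. The third holds because $\cE_\gamma(\Rv u)=\cE_\gamma(u)$ by \eqref{eq:basic}.

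The next lemma says that an observable cannot move during a damping time without losing norm.

\begin{lemma}\label{lem:diss}
Let $\cD_\gamma(u)=\gamma(\|u\|^2-\E\|P_\tau u\|^2)$. Then $\cE_\gamma/6\le\cD_\gamma\le2\cE_\gamma$.
\end{lemma}

\begin{proof}
The upper bound follows from $\|u\|^2-\|w\|^2\le2\langle u,u-w\rangle$. For the lower bound write $u_s=P_su$. By \eqref{eq:basic},
\[
D:=\cD_\gamma(u)/\gamma=2\gamma\int_0^\infty e^{-\gamma s}\|\nabla_vu_s\|^2ds,\qquad
\langle\Rv u,u_{2s}\rangle=\langle\Rv u_s,u_s\rangle=\|u_s\|^2-2\|u_s^-\|^2.
\]
Since $\|u_s\|$ is nonincreasing, $\|u\|^2-\E\|u_{\tau/2}\|^2\le D$. By \eqref{eq:gp},
\[
\E\|u^-_{\tau/2}\|^2\le2\gamma\int_0^\infty e^{-2\gamma s}\|\nabla_vu_s\|^2ds\le D.
\]
Therefore $\|u\|^2-\langle\Rv u,G\rangle\le3D$. Using $-4\langle a,b\rangle\le\|a-b\|^2$ and \eqref{eq:density}, we get
\[
\frac{\cE_\gamma(u)}\gamma=\|u\|^2-\langle\Rv u,G\rangle-2\langle u^-,G^-\rangle\le3D+\frac12\|u-G\|^2\le3D+\frac{\cE_\gamma(u)}{2\gamma}.\qedhere
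\]
\end{proof}

\begin{lemma}\label{lem:test}
Let $b\in L^2(\mu)$ vanish for $x\notin\Omega$, and be a limit of $C_c^\infty$ functions in the norm $\|b\|+\|\nabla_vb\|+\|Tb\|$. Then
\[
\langle\Pi u,Tb\rangle^2\le2\Big(\int_\Omega e_\gamma\,d\pi\Big)\Big(\gamma\|b\|^2+\gamma\|\nabla_vb\|^2+\gamma^{-1}\|Tb\|^2\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:res},
\[
\langle\Pi u,Tb\rangle=\langle\Pi u-G,Tb\rangle-\gamma\langle G-u,b\rangle-\gamma\langle\nabla_vG,\nabla_vb\rangle.
\]
Also $|\Pi u-G|_v^2=|\Pi(u-G)|^2+|G-\Pi G|_v^2\le e_\gamma/\gamma$. Apply the Cauchy--Schwarz inequality on $\Omega\times\R^d$.
\end{proof}

Finally, fix a nonnegative $\phi\in C_c^\infty((-1,1))$ whose integer translates sum to one. For a function $\theta$ with values in $[\theta_1,\theta_N]$, set
\begin{equation}\label{eq:partition}
\phi_j=\phi\big(\log_2(\theta/\theta_j)\big),\qquad1\le j\le N.
\end{equation}
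Then $\sum_j\phi_j=1$, and $\phi_j$ is supported in $\Omega_j=\{\theta_j/2<\theta<2\theta_j\}$. Each point lies in at most two of the sets $\Omega_j$.

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
We may assume $\Lambda>0$. Let $1+\Rv u_s$ be the density of $Z(s)$ with respect to $\mu$, conditionally on the friction path. By \eqref{eq:basic}, $u_s$ evolves under the semigroup of the current regime. It has mean zero, and $\|u_s\|$ is nonincreasing. By convexity of $\chi^2$, it suffices to bound $\E\|u_s\|^2$ at the relevant times.

Condition on the friction path before $\tau_n$. Lemma~\ref{lem:diss} gives
\begin{equation}\label{eq:onestep}
\E\big[\|u_{\tau_{n+1}}\|^2\,\big|\,\text{past}\big]=\|u_{\tau_n}\|^2-\frac1\Gamma\sum_j\cD_{\bar\gamma_j}(u_{\tau_n})\le\Big(1-\frac\Lambda{6\Gamma}\Big)\|u_{\tau_n}\|^2.
\end{equation}
Since $\E\tau_n=nN/\Gamma$, this proves \eqref{eq:upper}.

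By \eqref{eq:three}, $\Lambda\le\Gamma$. Take $n=\lceil12\Gamma/\Lambda\rceil\le13\Gamma/\Lambda$ and $s=4\E\tau_n\le52N/\Lambda$. Monotonicity and Markov's inequality give
\[
r(s)\le e^{-2}+\mathbb P(\tau_n>s)\le e^{-2}+1/4<1/2.
\]

For the last assertion let $\bar\tau=N/\Gamma$. Since $\lambda\le\gmin/2$,
\[
\E e^{\lambda\tau_1}-1=\sum_j\frac{\bar\gamma_j}\Gamma\frac\lambda{\bar\gamma_j-\lambda}\le2\lambda\bar\tau.
\]
Put $a_n=\E[e^{\lambda\tau_n}\|u_{\tau_n}\|^2]$. Write $e^{\lambda(\tau_{n+1}-\tau_n)}$ as $1$ plus a nonnegative remainder. Use \eqref{eq:onestep} for the first part and monotonicity for the second. Since $\Lambda/(6\Gamma)\ge4\lambda\bar\tau$, this gives $a_{n+1}\le(1-2\lambda\bar\tau)a_n$. Hence
\[
(e^{\lambda t}-1)\,\E\|u_t\|^2\le\E\int_0^\infty\lambda e^{\lambda s}\|u_s\|^2ds\le2\lambda\bar\tau\sum_{n\ge0}a_n\le a_0.
\]
Adding $\E\|u_t\|^2\le a_0$ yields $r(t)\le2e^{-\lambda t}$.
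\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Consider any friction rule, with generator matrix $\mathbf Q=(q_{ik})$. In this subsection, norms and inner products also average over $i$ with weights $\psi_i$. Let $1+h_s(i,z)$ be the density of $(I(s),Z(s))$ with respect to the invariant law $\psi\otimes\mu$, with $h_0$ bounded. The usual energy inequality holds:
\begin{equation}\label{eq:energy}
\|h_t\|^2+\int_0^t\Big(2\|\sqrt\gamma\,\nabla_vh_s\|^2+\sum_{i\ne k}\psi_iq_{ik}\|h_s(i)-h_s(k)\|^2\Big)ds\le\|h_0\|^2.
\end{equation}
To justify it, alternate short steps of the Hamiltonian flow with short steps of the regime and velocity process at frozen $x$. The former are isometries of $L^2$, and the latter satisfy \eqref{eq:energy} with equality. The splitting converges in law and its densities are uniformly bounded, so \eqref{eq:energy} follows by weak lower semicontinuity.

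For $C^2$ test functions $\Phi_s(i,z)$ with compact support, It\^o's formula gives
\begin{equation}\label{eq:weak}
\langle\Phi_t,h_t\rangle-\langle\Phi_0,h_0\rangle=\int_0^t\big\langle(\partial_s+T-\gamma S+\mathbf Q)\Phi_s,h_s\big\rangle\,ds.
\end{equation}

\begin{lemma}\label{lem:slow}
Let the rule take values in $[a,b]$. Let $\Phi(x,v)$ be bounded, even, nonconstant and $C^2$, with $T\Phi,\nabla_v\Phi\in L^2(\mu)$. Then
\[
\sqrt{r(t)}\ge1-\sqrt{\frac t{2\Var_\mu(\Phi)}}\Big(a^{-1/2}\|T\Phi\|+b^{1/2}\|\nabla_v\Phi\|\Big).
\]
Moreover $\sqrt{r(t)}\ge1-\sqrt{bt}$, so $r(t)\le1/2$ implies $bt\ge1/12$.
\end{lemma}

\begin{proof}
Center $\Phi$ and take $h_0=\varepsilon\Phi$ with $\varepsilon>0$ small. Using cutoffs that are functions of $H$, identity \eqref{eq:weak} extends to $\Phi$, with integrand $\langle T\Phi,h_s\rangle-\langle\gamma\nabla_v\Phi,\nabla_vh_s\rangle$. Since $T\Phi$ is odd, \eqref{eq:gp} bounds this integrand in absolute value by
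\[
\big(a^{-1/2}\|T\Phi\|+b^{1/2}\|\nabla_v\Phi\|\big)\|\sqrt\gamma\,\nabla_vh_s\|.
\]
The first claim follows from \eqref{eq:energy} and $\langle\Phi,h_t\rangle\le\|\Phi\|\,\chi^2(\mu_t|\mu)^{1/2}$.

Now take $\Phi=F_n(H)$, where $F_n$ is smooth, $0\le F_n'\le1$, $F_n(y)=y$ for $y\le n$, and $F_n$ is eventually constant. Then $T\Phi=0$ and $\|\nabla_v\Phi\|^2\le d$. Fatou's lemma, applied to two independent copies of $H$, gives $\liminf_n\Var_\mu(F_n(H))\ge\Var_\mu(H)\ge d/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The idea is to start from an observable that is slow for all regimes, and to glue its resolvent correctors together along the scale $\theta$.

\paragraph{Step 1: The test function.}
The claim is trivial for $\Lambda t\ge1/(2A)$, so assume $\Lambda t<1/(2A)$. Since $\theta_1\le At$, we have $\Lambda<\gmax/2$. By \eqref{eq:three}, odd functions satisfy $\cE(u)\ge\gmax\|u\|^2/2$, so the infimum in \eqref{eq:Lambda} may be taken over even functions. The form $\cE$ is bounded. We can therefore fix a bounded, even, centered $u$ with $\|u\|=1$ and $\cE(u)$ arbitrarily close to $\Lambda$. Take $h_0=\varepsilon u$.

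Let $G_j$ be the function $G$ of \eqref{eq:res} for the friction $\bar\gamma_j$, and let $e=\sum_je_{\bar\gamma_j}$. The odd and even parts of \eqref{eq:res} are
\begin{equation}\label{eq:parity}
TG_j^+=\bar\gamma_j(G_j^-+SG_j^-),\qquad TG_j^-=\bar\gamma_j(G_j^+-u+SG_j^+).
\end{equation}
Define $\phi_j$ by \eqref{eq:partition}, with $\theta$ from Assumption~\ref{as:reg}, and let dots denote derivatives in $s$. Then $|\nabla_x\phi_j|+|\dot\phi_j|+\theta_j|\ddot\phi_j|\le C_A\bar\gamma_j$ and $\nabla_x\dot\phi_j=0$. Set
\[
\Phi=\sum_j\big(\phi_jG_j^+-\theta_j\dot\phi_jG_j^-\big).
\]
On $\Omega_j$, the numbers $\gamma$, $\bar\gamma_j$ and $1/\theta$ agree up to factors $C_A$. By \eqref{eq:density},
\begin{equation}\label{eq:close}
|G_j^+-u|_v^2+|G_j^-|_v^2+|\nabla_vG_j|_v^2\le\theta_je,\qquad\text{hence}\qquad|\Phi-u|_v^2\le C_A\theta e.
\end{equation}

We will use $\Phi$ in \eqref{eq:weak}. To justify this, approximate each $G_j$ by $C_c^\infty$ functions in the graph norm of $\cL_{\bar\gamma_j}$. Then \eqref{eq:parity} holds up to errors that vanish in $L^2$, these errors enter with bounded coefficients, and $e$ converges in $L^1(\pi)$. So the estimates below pass to the limit.

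\paragraph{Step 2: Transport and friction.}
Using \eqref{eq:parity}, $\sum_j\dot\phi_j=0$ and $\sum_j\nabla_x\phi_j=0$, we find
\[
(\partial_s+T-\gamma S)\Phi=F+S\Psi,
\]
where
\begin{align*}
F&=\sum_j\Big[(v\cdot\nabla_x\phi_j)(G_j^+-u)+(\bar\gamma_j\phi_j-\theta_j\ddot\phi_j)G_j^-\Big],\\
\Psi&=\sum_j\big(\bar\gamma_j\phi_jG_j^--\dot\phi_jG_j^+\big)-\gamma\Phi.
\end{align*}
The even term $\sum_j\dot\phi_j(G_j^+-u)$ has cancelled, which is the purpose of the second part of $\Phi$. Thus $F$ is odd, and it pairs only with $h_s^-$.

Gaussian integration by parts gives $|(v\cdot a)w|_v^2\le|a|^2(2|w|_v^2+4|\nabla_vw|_v^2)$ for $a\in\R^d$. With \eqref{eq:gp}, this yields $|(v\cdot a)h_s^-|_v\le\sqrt6\,|a|\,|\nabla_vh_s|_v$. By \eqref{eq:close}, we also have $|\nabla_v\Psi|_v\le C_A\sqrt{\gamma e}$. Hence, at each $(s,i,x)$,
\[
|\Pi(Fh_s)|+|\Pi(\nabla_v\Psi\cdot\nabla_vh_s)|\le C_A\sqrt{\gamma e}\;|\nabla_vh_s|_v.
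\]
Integrating over $(i,x)$ gives
\begin{equation}\label{eq:step2}
|\langle F+S\Psi,h_s\rangle|\le C_A\,\cE(u)^{1/2}\|\sqrt\gamma\,\nabla_vh_s\|.
\end{equation}

\paragraph{Step 3: Switching.}
Let $W_i=\Phi_s(i)-u$. The function $u$ does not depend on $i$, and $\sum_{i\ne k}\psi_iq_{ik}=\psi_kq_k$. Therefore
\[
\langle\mathbf Q\Phi_s,h_s\rangle=\sum_{i\ne k}\psi_iq_{ik}\langle W_k,h_s(i)-h_s(k)\rangle.
\]
By \eqref{eq:close} and $q_k\theta\le A$, we have $\sum_k\psi_kq_k\|W_k\|^2\le C_A\cE(u)$. So
\begin{equation}\label{eq:step3}
|\langle\mathbf Q\Phi_s,h_s\rangle|\le C_A\,\cE(u)^{1/2}\Big(\sum_{i\ne k}\psi_iq_{ik}\|h_s(i)-h_s(k)\|^2\Big)^{1/2}.
\end{equation}

\paragraph{Step 4: Conclusion.}
Insert \eqref{eq:step2} and \eqref{eq:step3} in \eqref{eq:weak}, and use \eqref{eq:energy}. This gives
\[
|\langle\Phi_t,h_t\rangle-\langle\Phi_0,h_0\rangle|\le C_A\varepsilon\sqrt{t\,\cE(u)}.
\]
By \eqref{eq:close} and $\theta\le At$, replacing $\Phi_0$ and $\Phi_t$ by $u$ causes an error of the same order. Hence
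\[
\chi^2(\mu_t|\mu)^{1/2}\ge\langle u,h_t\rangle\ge\varepsilon\big(1-C_A\sqrt{t\,\cE(u)}\big).
\]
Since $\chi^2(\mu_0|\mu)=\varepsilon^2$, the claim follows on letting $\cE(u)\to\Lambda$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:log}}

\begin{proof}
The argument is of the same type as Bode's sensitivity integral. For $\omega\in\mathbb C$ solve
\[
\dot x=\omega y,\qquad\dot y=-\omega x-\gamma(s)y,\qquad(x,y)(0)=(1,0).
\]
The derivative of $|x|^2+|y|^2$ is at most $2|\operatorname{Im}\omega|(|x|^2+|y|^2)$. So $F(\omega)=\E x(t)$ is an even entire function with $F(0)=1$ and $|F(\omega)|\le e^{t|\operatorname{Im}\omega|}$.

The function $e^{it\omega}F(\omega)$ is bounded by one in the upper half-plane. The Poisson inequality for its log-modulus at $i\varepsilon$ implies
\[
\int_0^\infty\frac{\log(1/|F(\omega)|)}{\omega^2+\varepsilon^2}\,d\omega\le2\Big(t-\frac{\log|F(i\varepsilon)|}\varepsilon\Big).
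\]
Since $F(i\varepsilon)=1+O(\varepsilon^2)$, monotone convergence gives $\int_0^\infty\omega^{-2}\log(1/|F(\omega)|)\,d\omega\le2t$. Hence some $\omega\in[\gmin,\gmax]$ satisfies
\[
\log(1/|F(\omega)|)\le2\omega t/\log(\gmax/\gmin).
\]
For the target $\mathcal N(0,\omega^{-2})$, let $\mu_0$ be $\mu$ translated by $a$ in position. Then $\chi^2(\mu_0|\mu)=e^{a^2\omega^2}-1$. Also $\E X(t)=aF(\omega)$, so $\chi^2(\mu_t|\mu)\ge a^2\omega^2F(\omega)^2$. Letting $a\to0$ gives $r(t)\ge F(\omega)^2$.

The bound for constant friction follows from Proposition~\ref{prop:upper} and Theorem~\ref{thm:local}, with $N=1$ and $\theta\equiv1/\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{lemma}\label{lem:smooth}
Let $\theta:\R^d\to[\theta_1,\theta_N]$ be $1$-Lipschitz, with $\nabla^2f\succeq-\theta^{-2}I_d$. Let $u\in L^2(\mu)$ and $g=\Pi u$. There is $\tilde g\in H^1(\pi)$ such that
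\[
\mathcal J:=\int\big(\theta^{-1}(g-\tilde g)^2+\theta|\nabla\tilde g|^2\big)d\pi\le C\cE(u).
\]
\end{lemma}

\begin{proof}
Let $\tilde g$ minimize the integral, and set $U=\theta\nabla\tilde g$. Write $\nabla^*U=-\operatorname{div}U+\nabla f\cdot U$. The Euler--Lagrange equation is $\nabla^*U=(g-\tilde g)/\theta$. Its leading coefficient is Lipschitz, so $\tilde g\in H^2_{\mathrm{loc}}$. Testing the equation against $\tilde g$ gives
\begin{equation}\label{eq:J}
\mathcal J=\int\big(\theta(\nabla^*U)^2+\theta^{-1}|U|^2\big)d\pi=\int g\,\nabla^*U\,d\pi.
\end{equation}

Take $\zeta\in C_c^\infty(\R^d;[0,1])$ with $|\nabla\zeta|\le\gmin$, and $\phi_j$ from \eqref{eq:partition}. Put $U_j=\zeta\phi_jU$ and $b_j=v\cdot U_j$. The field $U_j$ is compactly supported and in $H^1$, so Lemma~\ref{lem:test} applies to $b_j$. Let $\nabla^sU_j$ and $\nabla^aU_j$ be the symmetric and antisymmetric parts of its Jacobian. Computing Gaussian moments gives
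\[
\|b_j\|=\|\nabla_vb_j\|=\|U_j\|,\qquad\Pi Tb_j=-\nabla^*U_j,\qquad\|Tb_j\|^2=\|\nabla^*U_j\|^2+2\|\nabla^sU_j\|^2.
\]
Two integrations by parts give Bochner's identity
\[
\|\nabla^sU_j\|^2=\|\nabla^*U_j\|^2+\|\nabla^aU_j\|^2-\int U_j^\top\nabla^2f\,U_j\,d\pi.
\]
On $\Omega_j$ we have $|\nabla^*U_j|\le|\nabla^*U|+C|U|/\theta$ and $-U_j^\top\nabla^2f\,U_j\le|U|^2/\theta^2$. Since $\nabla^2\tilde g$ is symmetric, also
\[
|\nabla^aU_j|\le|\nabla(\zeta\phi_j\theta)|\,|\nabla\tilde g|\le C|U|/\theta.
\]
Lemma~\ref{lem:test} with friction $\bar\gamma_j$ therefore gives
\[
\Big(\int g\,\nabla^*U_j\,d\pi\Big)^2\le C\,\cE_{\bar\gamma_j}(u)\int_{\Omega_j}\big(\theta(\nabla^*U)^2+\theta^{-1}|U|^2\big)d\pi.
\]
Take square roots, sum over $j$, and apply the Cauchy--Schwarz inequality. The result is
\[
\Big|\int g\,\nabla^*(\zeta U)\,d\pi\Big|\le C\sqrt{\cE(u)\mathcal J}.
\]
Let $\zeta\to1$ pointwise with $\sup|\nabla\zeta|\to0$. By \eqref{eq:J}, the left side tends to $\mathcal J$.
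\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By \eqref{eq:three} and Lemma~\ref{lem:smooth},
\[
\Var_\mu(u)\le3\big(\|u-g\|^2+\|g-\tilde g\|^2+\Var_\pi(\tilde g)\big)\le C\big(\theta_1+\sup\theta+\lambda_\theta^{-1}\big)\cE(u).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ball}}

\begin{proof}
Let $D$ be the union of the balls, and set
\[
\theta(x)=\min\{m^{-1/2},\ M^{-1/2}+\operatorname{dist}(x,D)\}.
\]
This function is $1$-Lipschitz, and $\nabla^2f\succeq-\theta^{-2}I_d$. It remains to bound $\lambda_\theta$.

We have $1/\theta\le\sqrt m+\omega$, where $\omega=\theta^{-1}\mathbf1_{\{\theta<m^{-1/2}\}}$. Along a line with arclength $s$, the distance to any one ball is at least $(|s-s_0|-R)_+$ for some $s_0$. So along every line,
\[
\int\omega\,ds\le W:=k(2R\sqrt M+\log\kappa).
\]

Let $p$ be an $m$-strongly log-concave probability density on a segment, with median $0$ and tail $\bar F(s)=\int_s^\infty p$. By \cite{BL96}, $p(s)\ge c\sqrt m\,\bar F(s)$ for $s\ge0$. Hence $\bar F(y)\le e^{-c\sqrt m(y-s)}\bar F(s)$ for $0\le s\le y$, and
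\[
\bar F(y)\int_0^y\frac{ds}{\theta p}\le\frac C{\sqrt m}\int_0^ye^{-c\sqrt m(y-s)}(\sqrt m+\omega)\,ds\le\frac{C(1+W)}{\sqrt m}.
\]
The same holds to the left of the median. Muckenhoupt's criterion \cite{Muc72} bounds the weighted Poincar\'e constant by four times the supremum of these quantities. Thus
\begin{equation}\label{eq:needle}
\lambda_0\Var_p(g)\le\int\theta\,(g')^2p\,ds,\qquad\lambda_0=\frac{c\sqrt m}{1+W}.
\end{equation}

Suppose that, on some open ball $\mathcal B$, a function $g\in C^\infty(\R^d)$ satisfied
\[
\int_{\mathcal B}g\,e^{-f_0}dx=0,\qquad\int_{\mathcal B}\big(\lambda_0g^2-\theta|\nabla g|^2\big)e^{-f_0}dx>0.
\]
By the localization lemma \cite[Corollary 2.4]{KLS95}, both relations would hold on a segment, with $dx$ replaced by $l(s)^{d-1}ds$ for a nonnegative affine function $l$. The segment cannot be a point. The weight $l^{d-1}e^{-f_0}$ is $m$-strongly log-concave, which contradicts \eqref{eq:needle}.

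Letting $\mathcal B$ increase to $\R^d$ proves the weighted Poincar\'e inequality with constant $\lambda_0$ for the measure proportional to $e^{-f_0}$. Since $\Var(g)=\inf_a\E(g-a)^2$, passing to $\pi$ costs at most a factor $e^\Delta$. So $\lambda_\theta\ge e^{-\Delta}\lambda_0$, and Theorem~\ref{thm:local} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cheeger}}

\begin{proof}
For part (a), start the dynamics from $\mu$. Every bounded Lipschitz $g$ satisfies $\E|g(X(t))-g(X(0))|\le t\int|\nabla g|\,d\pi$. Approximating $\mathbf1_D$ gives
\[
\mathbb P(X(0)\in D,\ X(t)\notin D)\le t\pi^+(D)/2.
\]
Let $p=\pi(D)\le1/2$ and $\mu_0=\mu(\cdot\,|\,x\in D)$. Then $\chi^2(\mu_0|\mu)=(1-p)/p$, while
\[
\chi^2(\mu_t|\mu)^{1/2}\ge\frac{1-p-t\pi^+(D)/(2p)}{\sqrt{p(1-p)}}.
\]
Optimizing over $D$ gives $\sqrt{r(t)}\ge1-t\,\ch(\pi)$, which proves (a). Part (b) takes four steps.

\paragraph{Step 1: Reduction to one factor.}
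Let $\mu^{(k)}$ and $P^{(k)}$ be the phase-space law and semigroup of the $k$-th factor. The form $\cD_\gamma$ corresponds to the operator $\gamma\,\E(1-\bigotimes_kB_k)$, where $B_k=(P_\tau^{(k)})^*P_\tau^{(k)}$. Each $B_k$ is self-adjoint, satisfies $0\le B_k\le1$, and fixes constants.

The centered functions are the orthogonal sum of the invariant subspaces
\[
\mathcal H_k=L^2(\mu^{(1)})\otimes\cdots\otimes L^2(\mu^{(k-1)})\otimes L_0^2(\mu^{(k)})\otimes1\otimes\cdots\otimes1,
\]
where $L^2_0$ denotes centered functions. On $\mathcal H_k$, bound $\bigotimes_lB_l$ above by $B_k$ acting in the $k$-th slot. It follows that the gap of $\sum_j\cD_{\bar\gamma_j}$ is at least the smallest of the corresponding gaps of the factors. By Lemma~\ref{lem:diss}, $\Lambda\ge\frac1{12}\min_k\Lambda^{(k)}$.

A log-concave factor has spectral gap at least $\ch^2/4$, by Cheeger's inequality. Theorem~\ref{thm:local} with $\theta\equiv1/\ch$ then gives $\Lambda^{(k)}\ge c\,\ch$. It remains to treat $d=1$ with $f''\ge-\gmax^2$.

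Fix $u$ and let $g=\Pi u$. Take the continuous function $\tilde g$ given by Lemma~\ref{lem:smooth} with $\theta\equiv\theta_1$. Put
\[
e=\sum_je_{\bar\gamma_j}+\theta_1^{-1}(g-\tilde g)^2+\theta_1(\tilde g')^2,\qquad\text{so that}\qquad\int e\,d\pi\le C\cE(u).
\]
For $k\ge0$ define $x_k$ by $\pi([x_k,\infty))=2^{-k-1}$. Let $D_k=[x_k,x_{k+1}]$ and $p_k=\pi(D_k)=2^{-k-2}$, and let $o_k$ be the oscillation of $\tilde g$ on $D_k$. Steps 2 and 3 prove
\begin{equation}\label{eq:osc}
\ch\,p_k\,o_k^2\le CN^{3/2}\int_{D_k}e\,d\pi.
\end{equation}
Fix $k$ and define $E$ by $\exp(-E)=\ch p_k$. The Cheeger inequality for half-lines gives $f\le E$ on $D_k$. In particular, $|D_k|\le1/\ch\le\theta_N$.

\paragraph{Step 2: Trajectories above all barriers.}
Let $J\subset D_k$ be an interval with $\theta_{j-1}<|J|\le\theta_j$, where $j\ge2$. Let $J'$ and $J''$ be its left and right halves, and write $g_J$ for the Lebesgue average of $g$ on $J$. Let $\xi$ be the tent function on $J$ of height one. Fix a nonzero $\beta\ge0$ in $C_c^\infty((1,2))$, and set
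\[
b(x,v)=\xi(x)\operatorname{sign}(v)\,\beta(H(x,v)-E).
\]
On its support, $\sqrt2\le|v|\le w(x):=\sqrt{2(2+E-f(x))}$. So $b$ is Lipschitz with compact support, and $Tb=\xi'(x)|v|\beta(H-E)$.

The measure $\mu$ has density a universal constant times $\exp(-H)$. At fixed $x$, substitute $|v|\,dv=dH$ on each half-line. Since $f\le E$, this gives
\[
\langle g,Tb\rangle=c\exp(-E)\,(g_{J'}-g_{J''}),\qquad
\|b\|^2+\|\nabla_vb\|^2+|J|^2\|Tb\|^2\le C\exp(-E)\int_Jw\,dx.
\]
By Jensen's inequality,
\[
\frac1{|J|}\int_J(E-f)\,dx\le\log\frac{\pi(J)}{|J|\,\ch p_k}\le\log\frac1{\ch|J|}\le N,
\]
and hence $\int_Jw\,dx\le C|J|\sqrt N$. Lemma~\ref{lem:test} with friction $\bar\gamma_j$ now yields
\begin{equation}\label{eq:haar}
\ch p_k\,(g_{J'}-g_{J''})^2\le C\sqrt N\int_{D_k}e_{\bar\gamma_j}\,d\pi.
\end{equation}

\paragraph{Step 3: Chaining over the regimes.}
If $|D_k|\le\theta_1$, then $o_k^2\le\theta_1\int_{D_k}(\tilde g')^2dx$, and \eqref{eq:osc} follows from $f\le E$. Otherwise, bisect $D_k$ repeatedly until the pieces have length in $(\theta_1/2,\theta_1]$. For $x$ in a final piece $J$,
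\[
|\tilde g(x)-g_J|^2\le2\theta_1\int_J(\tilde g')^2dx+\frac4{\theta_1}\int_J(g-\tilde g)^2dx\le\frac4{\ch p_k}\int_{D_k}e\,d\pi.
\]
The piece $J$ has fewer than $N$ ancestors, and they correspond to distinct regimes $j$. Telescoping along them, \eqref{eq:haar} and the Cauchy--Schwarz inequality give
\[
\ch p_k\,(g_J-g_{D_k})^2\le CN^{3/2}\int_{D_k}e\,d\pi.
\]
These two bounds prove \eqref{eq:osc}.

\paragraph{Step 4: Summing over quantiles.}
By the Cauchy--Schwarz inequality, $(\sum_{l\le k}o_l)^2\le C\sum_{l\le k}2^{(k-l)/2}o_l^2$. Hence
\[
\int_{x_0}^\infty(\tilde g-\tilde g(x_0))^2d\pi\le\sum_kp_k\Big(\sum_{l\le k}o_l\Big)^2\le C\sum_lp_lo_l^2\le\frac{CN^{3/2}}\ch\,\cE(u).
\]
The same argument applies on $(-\infty,x_0]$. Finally, $\|u-g\|^2+\|g-\tilde g\|^2\le C\theta_1\cE(u)$ and $\theta_1\le1/\ch$. So $\Var_\mu(u)\le CN^{3/2}\cE(u)/\ch$. The bound on $\trel$ follows from Proposition~\ref{prop:upper}.
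\end{proof}

\subsection{Proof of Theorem~\ref{thm:spike}}

\begin{proof}
Let $p=\exp(-f)$ be the density of one factor, and let $s=\sigma^{-2}-1$. Let $\alpha(x)$ be the conditional probability of the spike, so that $\alpha/(1-\alpha)=\sigma^{-1}e^{-sx^2/2}$. Then
\[
f''=1+s\alpha-s^2x^2\alpha(1-\alpha).
\]
For $\ell\ge1$ and $y\ge0$ we have $y\min\{1,\sigma^{-1}e^{-y/2}\}\le2\ell$. Taking $y=sx^2$ gives $|f''|\le2\ell/\sigma^2=M$.

Let $\varphi$ be the standard Gaussian density. For $x\ge0$,
\[
\int_x^\infty p\le\int_x^\infty\varphi\le\tfrac32\varphi(x)\le3p(x).
\]
In one dimension the Cheeger constant is determined by half-lines, so each factor has Cheeger constant at least $1/3$. Since $N\le C\ell$, Theorem~\ref{thm:cheeger} and Proposition~\ref{prop:upper} give the bound for DFRS-KLD.

Now fix a constant friction $\gamma$ and suppose $r(t)\le1/2$. The coordinates evolve independently, so we may take $d=1$. Apply Lemma~\ref{lem:slow} to $\Phi=\cos x$. Here $\nabla_v\Phi=0$, $\|T\Phi\|\le1$ and $\Var_\mu(\Phi)\ge c$. Therefore
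\begin{equation}\label{eq:high}
t\ge c\gamma.
\end{equation}

Next take $\Phi=F(H)$, where $F$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Then $T\Phi=0$. On $\{H\le0\}$ we have $1\le p(x)\le1/\sigma$, and the slab contributes at most $1/5$ to $p$. It follows that
\[
\{H\le0\}\subset\{|x|\le\sigma\sqrt{2\ell},\ |v|\le\sqrt{2\ell}\}.
\]
The density of $\mu$ is bounded by a universal constant where $F'(H)\ne0$. Hence $\|\nabla_v\Phi\|^2\le C\sigma\ell^2$.

As $\sigma\to0$, the function $\Phi$ tends in probability to $1$ under the spike and to $0$ under the slab. So $\Var_\mu(\Phi)\to1/4$, and for small $\sigma$ Lemma~\ref{lem:slow} gives
\begin{equation}\label{eq:low}
t\ge c/(\gamma\sigma\ell^2).
\end{equation}
Multiplying \eqref{eq:high} and \eqref{eq:low} gives $t\ge c\,\sigma^{-1/2}/\ell$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gain}}

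\begin{proof}
The estimates below, like those of Lemma~\ref{lem:slow}, bound a linear functional of $\mu_t$ for an initial law that does not depend on the rule. They therefore also hold for mixtures of rules.

Let $\bar\gamma=\sqrt{ab}$ and $\varrho=\sqrt{b/a}$, and let $\bar\Lambda$ be the constant \eqref{eq:Lambda} for the single friction $\bar\gamma$. By Proposition~\ref{prop:upper} with $N=1$, it suffices to show $1/\bar\Lambda\le C\varrho t$. Lemma~\ref{lem:slow} gives $1/\bar\gamma=\varrho/b\le12\varrho t$, which settles the case $\bar\Lambda\ge\bar\gamma/2$.

Otherwise choose $u$ and $h_0=\varepsilon u$ as in Step 1 of the proof of Proposition~\ref{prop:lower}, with $N=1$, and take $\Phi=G^+$. Then $\partial_s\Phi=\mathbf Q\Phi=0$, and \eqref{eq:parity} gives
\[
(T-\gamma S)\Phi=\bar\gamma G^-+S(\bar\gamma G^--\gamma G^+).
\]
Since $(\gamma+\bar\gamma)^2\le4\varrho\gamma\bar\gamma$, the pairing of this function with $h_s$ is at most $C\sqrt{\varrho\,\cE_{\bar\gamma}(u)}\,\|\sqrt\gamma\,\nabla_vh_s\|$ in absolute value. Also $\|\Phi-u\|^2\le\cE_{\bar\gamma}(u)/\bar\gamma\le12\varrho t\,\cE_{\bar\gamma}(u)$. By \eqref{eq:energy} and \eqref{eq:weak},
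\[
\langle u,h_t\rangle\ge\varepsilon\Big(1-C\sqrt{\varrho t\,\cE_{\bar\gamma}(u)}\Big).
\]
Since $r(t)\le1/2$, this forces $\varrho t\bar\Lambda\ge c$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:alg}}

\begin{proof}
Take $t=\lambda^{-1}(L_0+\log(2/\epsilon^2))$. By Proposition~\ref{prop:upper}, $\mu_t$ is within total variation distance $\epsilon/2$ of $\mu$.

The inequality $f(x-a)\le f(x)-a\cdot\nabla f(x)+M|a|^2/2$ gives $\int e^{a\cdot\nabla f}d\pi\le e^{M|a|^2/2}$. Averaging over $a\sim\mathcal N(0,I_d/(2M))$ gives $\int e^{|\nabla f|^2/(4M)}d\pi\le2^{d/2}$. Hence $\int e^{(\mathcal R-d)/4}d\mu\le2^d$.

Conditionally on the friction path, the $\chi^2$ divergence of the exact process from $\mu$ does not increase. Put $\iota=\log(1/\delta)\ge1$ and $\mathcal R_0=C(d+L_0+\iota)$. By the Cauchy--Schwarz inequality, at each grid time the exact process has $\mathcal R>\mathcal R_0$ with conditional probability at most $\delta$.

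Choose $\eta=c\,\iota^{-1}(\gmin/(M^2\mathcal R_0))^{1/3}$. Then \eqref{eq:fors} holds for every regime and every step of length at most $\eta$, provided $\mathcal R(z)\le\mathcal R_0$. The expected number of renewals is at most $\gmax t\le t/\eta$, so the expected number of steps is at most $n=1+2t/\eta$.

Couple the algorithm with the exact process one step at a time. They separate with probability at most $2\delta n$. This is at most $\epsilon/2$ when $\iota=C\log(2dL_0\sqrt M/(\lambda\epsilon))$. The expected number of gradient evaluations is $O(n)$, which is the stated bound.
\end{proof}

\end{document}
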